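# The Semantic Coverage Principle: Pre-Training Pays Only for Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) explain the success of post-training by showing that next-token prediction learns to *cover* its data distribution. Their guarantees grow with the capacity of the model class, because covering a distribution means reproducing its responses word for word. We show that downstream success does not pay this price.

Take the predictor that minimizes expected cross-entropy under an arbitrary prior over data distributions, and average its checkpoints. For any family of verifiers of VC dimension $d$, with high probability under the prior, its Pass@$N$ after $n$ samples is at least that of the data distribution, up to $O(\sqrt{Nd\log(2N)/n})$. This holds simultaneously for all verifiers in the family and all $N$. The learner sees no rewards and knows neither the family nor $N$. The bound does not depend on the prior, the model class, the vocabulary, or the sequence length.

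The rate is minimax optimal, even among learners that are told the family. We characterize exactly the families for which such a guarantee holds, and prove that further pre-training cannot improve Pass@$N$ on them by more than essentially the same error. Finally, we show that checkpoint averaging is necessary, and that any prior can be modified, at a cost of one bit of log-loss, so that the guarantee holds for every data distribution.

## 1 Introduction

Post-training can reinforce a correct response only if the base model sometimes produces one. Chen et al. (2025) formalize this requirement through the *coverage profile* of a model $\hat\pi$ relative to the data distribution $\pi_{\mathsf D}$:

$$\mathrm{Cov}_N(\hat\pi)=\Pr_{x\sim\mu,\;y\sim\pi_{\mathsf D}(\cdot\mid x)}\big[\pi_{\mathsf D}(y\mid x)\ge N\,\hat\pi(y\mid x)\big].$$

Their coverage principle says that maximum likelihood makes this quantity small faster than it makes KL divergence small. The rate is governed by covering numbers of a model class that must contain $\pi_{\mathsf D}$.

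This asks for much more than post-training needs. A good profile requires the model to reproduce the exact wording of a human-written proof within about $N$ attempts, whereas a proof checker accepts any valid proof. Chen et al. do show that the profile is necessary for Best-of-$N$, but their witness is a reward built from the ratio $\pi_{\mathsf D}/\hat\pi$, which is as complex as the data. They leave a *semantic* theory of coverage as an open direction. We take up the following question.

> *Can next-token prediction, knowing nothing about the downstream task, produce a base model as good as the data distribution long before that distribution is learnable?*

A *task* is a verifier $r:\mathcal X\times\mathcal Y\to\{0,1\}$. Write $\pi(r\mid x)=\sum_y\pi(y\mid x)r(x,y)$ and $u_N(q)=1-(1-q)^N$. Best-of-$N$ sampling from $\pi$ succeeds with probability

$$\mathrm{Pass}_N(\pi;r)=\mathbb E_{x\sim\mu}\,u_N(\pi(r\mid x)).$$

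**Definition 1.1 (Semantic coverage gap).** For a family $\mathcal R$ of tasks,

$$\mathrm{Gap}_N(\hat\pi)=\sup_{r\in\mathcal R}\big[\mathrm{Pass}_N(\pi_{\mathsf D};r)-\mathrm{Pass}_N(\hat\pi;r)\big]_+ .$$

The benchmark is the data distribution itself, given the same $N$ attempts, although the corpus may contain only one response per prompt. The supremum lets the task depend on both the data distribution and the trained model.

### 1.1 Contributions

We establish the **semantic coverage principle**: the amount of pre-training data that a family of tasks requires is determined by the complexity of verifying its responses.

**Next-token prediction optimizes semantic coverage (Section 4).** Theorem 4.1 bounds the gap of the checkpoint-averaged, cross-entropy-optimal learner by $O(\sqrt{Nd\log(2N)/n})$ under every prior. With $2N$ attempts, the learner matches the data's Pass@$N$ up to $\tilde O(Nd/n)$. Both bounds hold on instances where every learner has coverage profile close to one.

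**An exact characterization (Section 4.3).** The principle holds for a family if and only if the preferences it induces have finite VC dimension. The first rate is minimax optimal up to constants, and the second up to a logarithm.

**Loss versus downstream performance (Section 5).** Once $n\gg Nd$, up to logarithms, no later checkpoint is appreciably better on any task in the family. In the large-sample regime, Pass@$N$ equals the data's Pass@$N$ *plus* a measure of the model's remaining estimation error. Fitting the data better then lowers it.

**Interventions (Section 6).** Every individual checkpoint can fail, as can maximum likelihood, while the checkpoint average succeeds. A one-bit modification of the prior removes all assumptions on $\pi_{\mathsf D}$.

## 2 Problem Setup

**Next-token prediction with a prior.** The prompt and response spaces $\mathcal X,\mathcal Y$ are countable, for example $\mathcal Y=\mathcal V^H$. Fix a prompt distribution $\mu$. A model is a map $\pi:\mathcal X\to\Delta(\mathcal Y)$, and $P_\pi$ denotes probability or expectation under $x\sim\mu$, $y\sim\pi(\cdot\mid x)$. The corpus $\mathcal D=(z_1,\dots,z_n)$ consists of i.i.d. pairs $z_i=(x_i,y_i)\sim P_{\pi_{\mathsf D}}$, where $n=2m$ is even.

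Let $\nu$ be any Borel prior on models. We write $\mathbb P_\nu$ for the joint law when $\pi_{\mathsf D}\sim\nu$, and $\mathbb P_\pi$ when $\pi_{\mathsf D}=\pi$. The $t$-th *checkpoint* is

$$\hat\pi_t=\int\pi\,\nu_t(d\pi),\qquad \nu_t(d\pi)\propto\nu(d\pi)\exp\Big(\sum_{i\le t}\log\pi(y_i\mid x_i)\Big).\tag{1}$$

If the normalizer vanishes, let $\hat\pi_t$ be any fixed model. For autoregressive models, the exponent in (1) is the usual next-token objective.

This is the ideal next-token predictor. For any model $\pi'$ computed from $z_{1:t}$, we have the standard identity

$$\mathbb E_\nu\,\mathrm{KL}(\pi_{\mathsf D}\|\pi')=\mathbb E_\nu\,\mathrm{KL}(\pi_{\mathsf D}\|\hat\pi_t)+\mathbb E_\nu\,\mathrm{KL}(\hat\pi_t\|\pi'),\tag{2}$$

where KL is sequence-level and averaged over prompts. We call the first term on the right the *unavoidable* loss and the second the *avoidable* loss.

Writing $\operatorname{avg}_t=\frac1m\sum_{t=m}^{2m-1}$, the pre-trained model is

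$$\bar\pi=\operatorname{avg}_t\hat\pi_t .$$

Each attempt from $\bar\pi$ is drawn from a random checkpoint in the second half of training.

**Complexity of verification.** We measure a task family by the comparisons it can express.

**Definition 2.1 (Preference dimension).** $\dim(\mathcal R)$ is the VC dimension of the class of maps $(x,y,y')\mapsto\mathbb 1\{r(x,y)>r(x,y')\}$, for $r\in\mathcal R$.

Clearly $\dim(\mathcal R)\le\log_2|\mathcal R|$. Also $\dim(\mathcal R)\le5v$, where $v$ is the VC dimension of $\mathcal R$. Indeed, shattering $k\ge v\ge1$ triples requires $2^k\le(2ek/v)^v$ by Sauer's lemma, which forces $k<5v$.

**Additional notation.** The symbols $C,\lesssim,\asymp$ involve only absolute constants.

## 3 Sequence-Level Coverage: Limitations

**Proposition 3.1.** *Let $\mu$ be uniform on a finite set $\mathcal X$. Suppose $\pi_{\mathsf D}$ always answers $x$ with $g(x)$, where the $g(x)$ are independent and uniform on given sets $S_x$ of size $M$. Put $r_g(x,y)=\mathbb 1\{y=g(x)\}$ and $\kappa=n/|\mathcal X|+N/M$. Every learner satisfies*

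$$\mathbb E\,\mathrm{Cov}_N(\hat\pi)\ge1-\kappa\qquad\text{and}\qquad\mathbb E\,\mathrm{Pass}_N(\hat\pi;r_g)\le\kappa .$$

For the first inequality, think of $S_x$ as a set of paraphrases of a correct answer. However simple the task, no learner has a useful coverage profile.

The second inequality shows that no learner can serve every pair of data distribution and task. The learner must be matched either to the data, as in Section 4, or to a list of task families, as in Section 6.2.

**Case study: a task fixed in advance.** For a fixed $r$, we have $\hat\pi_t(r\mid x)=\mathbb E_\nu[\pi_{\mathsf D}(r\mid x)\mid z_{1:t}]$. Since $u_N$ is concave,

$$\mathbb E_\nu\mathrm{Pass}_N(\hat\pi_t;r)\ge\mathbb E_\nu\mathrm{Pass}_N(\pi_{\mathsf D};r).$$

So uncertainty about the data need not hurt. This observation involves no learning, and holds even at $t=0$. It fails when the correct answers depend on the unknown $\pi_{\mathsf D}$, as they do for $r_g$. Our main result determines how much data restores it.

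## 4 Next-Token Prediction Implicitly Optimizes Semantic Coverage

For $1\le d\le n$ and $\delta\in(0,1)$, define

$$\varepsilon_N=\sqrt{\frac{N\,(d\log(2N)+\log(1/\delta))}{n}},\qquad \alpha=\frac{d\log(en/d)+\log(1/\delta)}{n}.$$

**Theorem 4.1 (Semantic coverage principle).** *Let $\mu$ and $\nu$ be arbitrary, and let $\dim(\mathcal R)\le d$. With $\mathbb P_\nu$-probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$ and all $N\ge1$,*

$$\mathrm{Pass}_N(\bar\pi;r)\ \ge\ \mathrm{Pass}_N(\pi_{\mathsf D};r)-C\varepsilon_N,\tag{3}$$

$$\mathrm{Pass}_{2N}(\bar\pi;r)\ \ge\ \mathrm{Pass}_N(\pi_{\mathsf D};r)-CN\alpha.\tag{4}$$

*More precisely, there is a set $\mathcal B$ of corpora with $\mathbb P_\nu(\mathcal D\in\mathcal B)\le\delta/2$ such that, for every $\pi_{\mathsf D}$, whether or not it lies in the support of $\nu$, these bounds hold with probability at least $1-\delta/2-\mathbb P_{\pi_{\mathsf D}}(\mathcal D\in\mathcal B)$.*

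Integrating the tail gives $\mathbb E_\nu\mathrm{Gap}_N(\bar\pi)\lesssim\sqrt{Nd\log(2N)/n}$. Since $\bar\pi$ does not depend on $\mathcal R$, one training run serves every family at that family's own rate.

**The prior need not be correct.** Only the corpus has to be typical. Suppose that $\pi_{\mathsf D}\sim\nu'$ and that

$$\mathbb P_{\nu'}(\mathcal D\in E)\le e^k\,\mathbb P_\nu(\mathcal D\in E)+\delta\quad\text{for all }E.$$

Applying the theorem at confidence $\delta e^{-k}$ gives (3) and (4) with probability $1-2\delta$, with $k$ added to $\log(1/\delta)$.

If $\nu$ is uniform on a finite class $\Pi$, this covers every $\pi_{\mathsf D}\in\Pi$ with $k=\log|\Pi|$. It also allows $\nu'$ and $\nu$ to be mutually singular. For instance, the random function in Proposition 3.1 generates the same corpus as fresh uniform noise, unless a prompt repeats.

### 4.1 Examples

**Learned representations.** Let $\phi:\mathcal X\times\mathcal Y\to\mathbb R^k$ be any representation computed from an earlier corpus, and let $\nu$ be the posterior given that corpus. Conditionally on it, the linear probes $\mathbb 1\{\langle w,\phi\rangle\ge b\}$ form a fixed family of dimension at most $5(k+1)$. Thus $\tilde O(Nk/\epsilon)$ further samples make the error in (4) at most $\epsilon$ for every task that the representation recognizes linearly. The cost depends on the width $k$, regardless of the number of parameters.

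**Reinforcement learning.** For $K>1$, let $J_K(\pi;r)$ be the success probability of the policy $\pi'$ that maximizes $P_{\pi'}r-\mathrm{KL}(\pi'\|\pi)/\log K$.

**Corollary 4.1.** *On the event of Theorem 4.1, for all $r\in\mathcal R$ and $K>1$,*

$$J_K(\bar\pi;r)\ge J_K(\pi_{\mathsf D};r)-C\sqrt{K(d\log(2K)+\log(1/\delta))/n}.$$

**Arbitrary training algorithms.** Let $\pi'_t$ be the checkpoints of any algorithm, with $\pi'_t$ computed from $z_{1:t}$. Let $\Delta=\operatorname{avg}_t\mathbb E_\nu\mathrm{KL}(\hat\pi_t\|\pi'_t)$ be its avoidable loss.

**Corollary 4.2.** $\ \mathbb E_\nu\mathrm{Gap}_N(\operatorname{avg}_t\pi'_t)\le C\sqrt{Nd\log(2N)/n}+\sqrt{N\Delta/2}$.

The scaling law of Chen et al. (2025, Proposition 3.1) charges for the entire left side of (2). Here the unavoidable part costs nothing, even when it is infinite.

### 4.2 Proof Sketch

By concavity, the deficit of checkpoint $t$ on task $r$ is at most the mean, under the data, of the *residual*

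$$\xi_t^r(x,y)=u_N'(q)\,(r(x,y)-q),\qquad q=\hat\pi_t(r\mid x).\tag{5}$$

If this mean were large for many $t$, reweighting $\hat\pi_t$ by $1/(1-\lambda\xi_t^r)$ would predict the corpus better. Under $\mathbb P_\nu$, however, a fixed competitor beats the checkpoints by $L$ nats with probability at most $e^{-L}$. This controls one task without reference to the model class.

An infinite family needs another idea. The residuals change adaptively with $t$, and uniform martingale bounds generally require a sequential dimension, which can be infinite even for thresholds.

We use the posterior structure instead. The first half of the corpus bounds, simultaneously for all pairs of verifiers, how often they disagree on the data. These bounds are linear in the data distribution, so *future checkpoints inherit them*. Covers built from the first half therefore remain valid for responses generated later, and we can chain over them.

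### 4.3 Tightness of Theorem 4.1

The preference dimension is the correct parameter for every individual family.

**Theorem 4.2 (Characterization).** *For every $\mathcal R$ with $1\le\dim(\mathcal R)\le\infty$,*

$$\sup_{\mu,\nu}\mathbb E_\nu\mathrm{Gap}_1(\bar\pi)\asymp\min\Big\{1,\sqrt{\dim(\mathcal R)/n}\Big\}.$$

*Hence $\sup_{\mu,\nu}\mathbb E_\nu\mathrm{Gap}_N(\bar\pi)\to0$ for all $N$ if and only if $\dim(\mathcal R)<\infty$. If $k$ triples with distinct prompts are shattered, this supremum is $\gtrsim\min\{1,\sqrt{Nk/n}\}$ for every $N$.*

In the worst case, knowing the task family gains nothing in (3) and at most a logarithm in (4).

**Proposition 4.1 (Minimax optimality).** *For all $d,N,n$, and for each bound below, there is an instance $(\mu,\nu,\mathcal R)$ with $\dim(\mathcal R)=d$ on which every learner $\hat\pi$ obeys that bound, even if it is given $\mu,\nu,\mathcal R$ and $N$.*

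*(a)* $\ \mathbb E_\nu\mathrm{Gap}_N(\hat\pi)\gtrsim\min\{1,\sqrt{Nd\log(2N)/n}\}$.

*(b)* $\ \mathbb E_\nu\sup_{r\in\mathcal R}[\mathrm{Pass}_N(\pi_{\mathsf D};r)-\mathrm{Pass}_{2N}(\hat\pi;r)]\gtrsim\min\{1,Nd/n\}$.

## 5 Continued Training Through the Lens of Semantic Coverage

Chen et al. ask how next-token loss relates to downstream performance, and observe that the two can move in opposite directions. For the ideal learner we can describe the relationship precisely.

With $p=\pi_{\mathsf D}(r\mid x)$ and $q=\hat\pi(r\mid x)$, define the task-level estimation error

$$\mathrm{Err}_N(\hat\pi;r)=\mathbb E_x\big[u_N(q)+u_N'(q)(p-q)-u_N(p)\big]\ge0 .$$

For example, $\mathrm{Err}_1=0$ and $\mathrm{Err}_2=\mathbb E_x(p-q)^2$. Now let training continue on fresh samples beyond time $n$, keeping $\bar\pi$ fixed.

**Theorem 5.1.** *In the setting of Theorem 4.1, each of the following holds with $\mathbb P_\nu$-probability at least $1-\delta$, for all $r\in\mathcal R$ and $N\ge1$.*

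*(a) Saturation. Every checkpoint $\hat\pi_T$ with $T\ge n$, and more generally every mixture $\pi$ of such checkpoints, satisfies*

$$\mathrm{Pass}_N(\pi;r)\le\mathrm{Pass}_N(\bar\pi;r)+C\sqrt{N(d\log(2N)+\log(n/\delta))/n}.$$

*(b) Performance identity.*

$$\Big|\operatorname{avg}_t\mathrm{Pass}_N(\hat\pi_t;r)-\mathrm{Pass}_N(\pi_{\mathsf D};r)-\operatorname{avg}_t\mathrm{Err}_N(\hat\pi_t;r)\Big|\le C(\varepsilon_N+N^2\alpha).$$

Once these error terms are small, Pass@1 is pinned to that of the data. Pass@2 exceeds that of the data by the mean squared error in the model's per-prompt success rates. Further training that reduces this error also reduces Pass@2.

The decline can be large. Suppose the data is always correct on a random half of a huge prompt set and always wrong elsewhere. Early checkpoints have Pass@$N$ near $1-2^{-N}$. The fully converged model has Pass@$N$ near $1/2$.

## 6 Interventions for Semantic Coverage

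### 6.1 Averaging Checkpoints

The averaging in $\bar\pi$ cannot be replaced by stopping at a predetermined checkpoint.

**Proposition 6.1.** *For every even $n$, there is an instance with $\mathbb E_\nu\mathrm{Gap}_2(\bar\pi)\lesssim\sqrt{\log(n)/n}$ in which*

$$\mathbb E_\nu\mathrm{Gap}_2(\hat\pi_t)\ge1/40\qquad\text{for every }t=1,\dots,n.$$

*The same lower bound holds for maximum likelihood over the support of $\nu$, at each of these sample sizes.*

### 6.2 Repairing the Prior

The set $\mathcal B$ in Theorem 4.1 may be likely under some data distributions. Given a list of task families, such as verifier networks of each size, all exceptional distributions can be removed without changing the training objective.

**Theorem 6.1.** *Let $\mathcal X,\mathcal Y$ be finite. Fix $\mu,n,\delta$, a prior $\nu_0$, and families $\mathcal R_1,\mathcal R_2,\dots$ with $\dim(\mathcal R_k)\le d_k\in[1,n]$. There is a prior $\nu\ge\nu_0/2$ with the following property. For every $\pi_{\mathsf D}$, with probability at least $1-\delta$, the bounds (3) and (4) hold for all $k$, all $r\in\mathcal R_k$ and all $N$, with $(d,\delta)$ replaced by $(d_k,\delta/(8k^2))$.*

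Because $\nu\ge\nu_0/2$, the cumulative log-loss of the checkpoints rises by at most $\log2$ on every corpus.

## 7 Discussion and Future Work

### 7.1 Simplifications in the Problem Formulation

- Our results are statistical. The predictor (1) can be hard to compute, and we do not show that SGD on a deep network has small avoidable loss. Corollary 4.2 says that once $n\gg Nd\log(2N)$, a large expected gap under the prior must be due to avoidable loss.
- Prompts have a fixed distribution and carry no information about $\pi_{\mathsf D}$. We do not know whether finite preference dimension suffices when they are informative.
- Theorem 6.1 is an existence result. Its prior depends on $\mu,n,\delta$ and the list of families.

### 7.2 Future Work

The proof uses two properties of the learner: simple reweightings do not improve its log-loss, and its outputs respect the distances between verifiers seen in the data. Both are much weaker than Bayes optimality. Proving them for a practical optimizer would extend the principle to that optimizer.

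# Part I: Additional Discussion

## A Related Work

**Learning from demonstrations.** Restricting the rewards in place of the demonstrator goes back to Abbeel and Ng (2004) and Syed and Schapire (2007). Joshi et al. (2025) develop this idea for question answering with finite reward classes, and show that maximum likelihood can fail.

Chakraborty and Ma (2026) are closest to our setting. For a known finite class, they show that two responses match an arbitrary demonstrator's Pass@1 at rate $\log|\mathcal R|/n$. This is the analogue of (4) at $N=1$. Dewasurendra (2026) studies continuous reward classes, and Hanneke et al. (2026) characterize learnability when the number of correct answers is bounded.

These works give worst-case guarantees for algorithms built from the reward class. Theorem 4.1 concerns the pre-training objective itself, requires no knowledge of the class, and competes with the demonstrator's entire Pass@$N$ curve.

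**Calibration and loss minimization.** Dawid (1982) showed that a Bayesian expects to be calibrated. Błasiok et al. (2023) relate calibration to the absence of loss-improving corrections, and Nakkiran et al. (2025) apply this to semantic calibration of language models. Our reweighting uses their mechanism. Serving many objectives with one predictor is the theme of omniprediction (Gopalan et al., 2022). Theorem 6.1 follows the fixed-point and minimax arguments of Levin (1976) and Sandroni (2003).

**Bayesian prediction.** The bounds of Haussler et al. (1994) and Xu and Raginsky (2022) depend on the complexity of the data-generating model, which is unrestricted here. Berti et al. (2009) compare predictive and empirical measures uniformly over classes of sets. Such linear statistics do not determine Pass@$N$. Wagenmaker et al. (2025) propose posterior prediction as a way to cover a demonstrator's actions, with guarantees in tabular problems.

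**Related empirical observations.** Dang et al. (2025) and Sun et al. (2026) link late declines in Pass@$N$ to the polarization of per-prompt success rates. Li et al. (2025) find that sampling across checkpoints helps. Sections 5 and 6.1 show that both effects arise even for an optimal learner.

# Part II: Proofs

## B Technical Tools

We use the following published results. Let $\mathcal F$ be a binary class of VC dimension at most $d$.

**Sauer's lemma.** On $k\ge d$ points, $\mathcal F$ has at most $(ek/d)^d$ patterns.

**Covering** (Haussler, 1995). For any probability measure and $\eta\in(0,1]$, some subset of $\mathcal F$ of size at most $e(d+1)(2e/\eta)^d$ is an $\eta$-cover of $\mathcal F$ in disagreement probability.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $\mathcal G$ be a binary class with growth function $S$, let $\widehat P$ be the empirical measure of $m$ samples from $P$, and put $A=\log(4S(2m)/\delta)/m$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies $Pg-\widehat Pg\le2\sqrt{A\,Pg}$, and hence $Pg\le2\widehat Pg+4A$.

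**Minimax inequality** (Fan, 1972). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $\Phi:\mathcal K^2\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second. Then some $a\in\mathcal K$ satisfies $\sup_b\Phi(a,b)\le\sup_b\Phi(b,b)$.

## C Proofs from Section 3

**Proof of Proposition 3.1.** A fresh prompt is absent from the corpus with probability at least $1-n/|\mathcal X|$. On such a prompt, $g(x)$ is uniform on $S_x$ given the corpus, so $\hat\pi(g(x)\mid x)$ has conditional mean at most $1/M$. The first claim follows from Markov's inequality, and the second from $u_N(q)\le Nq$. ∎

## D Proofs from Section 4

### D.1 Proof of Theorem 4.1

We prove a more general statement, which is also needed for Section 5. The residual $\xi_t^r$ is defined in (5), with its dependence on $N$ suppressed. Write $P_t=P_{\hat\pi_t}$.

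**Theorem 4.1′.** *In the setting of Theorem 4.1, there are a set $\mathcal B$ of corpora and, for each corpus, a closed set $\mathcal C(\mathcal D)$ of models containing all mixtures of its members, with the following properties.*

1. $\mathbb P_\nu(\mathcal D\in\mathcal B)\le\delta/2$.
2. *For every model $\pi$,* $\ \mathbb P_\pi(\mathcal D\notin\mathcal B,\ \pi\notin\mathcal C(\mathcal D))\le\delta/2$.
3. *If $\mathcal D\notin\mathcal B$ and $\pi\in\mathcal C(\mathcal D)$, then for all $r\in\mathcal R$ and $N\ge1$, the bounds (3) and (4) hold with $\pi$ in place of $\pi_{\mathsf D}$, and*

$$|\operatorname{avg}_tP_\pi\xi_t^r|\le C(\varepsilon_N+N^2\alpha).\tag{6}$$

Theorem 4.1 follows by taking $\pi=\pi_{\mathsf D}$ and, for its first assertion, integrating over $\nu$. We begin with two lemmas.

**Lemma D.1 (Residuals).** *For binary $f,g$ and any model $\pi$, we have $|\xi_t^f|\le N$ and*

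$$\mathrm{Pass}_N(\pi;f)-\mathrm{Pass}_N(\hat\pi_t;f)\le P_\pi\xi_t^f,\tag{7}$$

$$P_t(\xi_t^f)^2\le N\big[\mathrm{Pass}_{2N}(\hat\pi_t;f)-\mathrm{Pass}_N(\hat\pi_t;f)\big]\le N,\tag{8}$$

$$P_t(\xi_t^f-\xi_t^g)^2\le4N^2P_t(f\ne g),\tag{9}$$

$$P_\pi|\xi_t^f-\xi_t^g|\le NP_\pi(f\ne g)+N^2P_t(f\ne g).\tag{10}$$

**Proof.** Fix $x$. Put $w(q)=u_N'(q)=N(1-q)^{N-1}\le N$ and $q_f=\hat\pi_t(f\mid x)$. Inequality (7) is the tangent bound for the concave function $u_N$.

For (8), with $q=q_f$, the conditional second moment is

$$N(1-q)^N\cdot Nq(1-q)^{N-1}\le N(1-q)^Nu_N(q)=N\big(u_{2N}(q)-u_N(q)\big).$$

The inequality holds because exactly one success in $N$ trials is no more likely than at least one.

For the remaining claims, assume by symmetry that $q_g\le q_f$, and put $s=\hat\pi_t(f\ne g\mid x)\ge q_f-q_g$. Then

$$\xi_t^f-\xi_t^g=w(q_f)\big[(f-g)-(q_f-q_g)\big]+\big(w(q_f)-w(q_g)\big)(g-q_g).$$

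Since $|w'|\le N(N-1)$, this gives (10).

Under $\hat\pi_t(\cdot\mid x)$, the first term has second moment at most $N^2s$. The second term vanishes for $N=1$. For $N\ge2$, the function $|w'|$ is nonincreasing, so the second term has second moment at most

$$(w(q_g)-w(q_f))^2q_g\le N\,|w'(q_g)|\,s\,q_g=N^2s\cdot(N-1)q_g(1-q_g)^{N-2}\le N^2s.$$

This proves (9). ∎

A *test* is a triple $(\xi,\lambda,L)$ with constants $\lambda,L>0$ and functions $\xi_t(x,y)$, $m\le t<2m$. Each $\xi_t$ is determined by $z_{1:t}$, has mean zero under $\hat\pi_t(\cdot\mid x)$ for every $x$, and satisfies $|\lambda\xi_t|\le1/2$. Define

$$Z_t(x)=\sum_y\frac{\hat\pi_t(y\mid x)}{1-\lambda\xi_t(x,y)},\qquad G=-\sum_{t=m}^{2m-1}\log\big[(1-\lambda\xi_t(z_{t+1}))\,Z_t(x_{t+1})\big].$$

Thus $G$ is the log-likelihood gained by reweighting the checkpoints. A model $\pi$ *passes* the test if

$$\operatorname{avg}_tP_\pi\xi_t\le3\lambda\operatorname{avg}_tP_t\xi_t^2+\frac{2L}{\lambda m}.\tag{11}$$

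**Lemma D.2 (Transfer).** *Every test satisfies $\mathbb P_\nu(G>L)\le e^{-L}$. Moreover, for every model $\pi$,*

$$\mathbb P_\pi(G\le L\text{ and }\pi\text{ does not pass})\le e^{-L}.$$

**Proof.** Under $\mathbb P_\nu$, the conditional law of $z_{t+1}$ given $z_{1:t}$ is $P_t$. Hence $\mathbb E_\nu e^G=1$, and Markov's inequality gives the first claim.

The second claim is a one-sided exponential bound in the style of Zhang (2006). For $|s|\le1/2$ we have $1/(1-s)\le1+s+2s^2$, so

$$Z_t(x)\le1+2\lambda^2\sum_y\hat\pi_t(y\mid x)\xi_t(x,y)^2.$$

Using $0<1-\lambda\xi_t\le3/2$, we obtain

$$c_t:=P_\pi[(1-\lambda\xi_t)Z_t]\le1-\lambda P_\pi\xi_t+3\lambda^2P_t\xi_t^2 .$$

Under $\mathbb P_\pi$, the variable $e^{-G}/\prod_tc_t$ has mean one. So with probability at least $1-e^{-L}$,

$$\sum_t\big(\lambda P_\pi\xi_t-3\lambda^2P_t\xi_t^2\big)\le-\sum_t\log c_t\le G+L.$$

If also $G\le L$, this gives (11). ∎

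**Proof of Theorem 4.1′.**

*Step 1: Reduction to VC classes.* Fix $y_0\in\mathcal Y$ and set

$$r^+(x,y)=\mathbb 1\{r(x,y)>r(x,y_0)\},\qquad r^-(x,y)=1-\mathbb 1\{r(x,y_0)>r(x,y)\}.$$

Both $\{r^+\}$ and $\{r^-\}$ have VC dimension at most $d$. At each prompt, $(r^+,r^-)$ equals $(r,1)$ if $r(x,y_0)=0$, and equals $(0,r)$ otherwise. Hence $\xi_t^r=\xi_t^{r^+}+\xi_t^{r^-}$ and

$$\mathrm{Pass}_N(\pi;r)=\mathrm{Pass}_N(\pi;r^+)+\mathrm{Pass}_N(\pi;r^-)-\mu\{x:r(x,y_0)=0\}.$$

The last term depends on neither $\pi$ nor $N$.

It therefore suffices to treat one class $\mathcal F$ of VC dimension at most $d$, with $2\delta$ in place of $\delta/2$ in properties 1 and 2. We then apply that result to both classes at confidence $\delta/8$, take the union of the sets $\mathcal B$, and intersect the sets $\mathcal C$.

*Step 2: Checkpoints inherit distances between verifiers.* Let $\rho(f,g)$ be the fraction of $z_1,\dots,z_m$ on which $f\ne g$. Put

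$$\beta=\frac{8d\log(en/d)+4\log(4m/\delta)+1}{m}.$$

Since $\log(en)\le d\log(en/d)$, we have $\alpha\le\beta\lesssim\alpha$. Call a model $\pi$ *regular* if

$$P_\pi(f\ne g)\le2\rho(f,g)+\beta\qquad\text{for all }f,g\in\mathcal F.\tag{12}$$

Let $E$ be the event that $\pi_{\mathsf D}$ violates (12) with $\beta-1/m$ in place of $\beta$. The disagreement sets have at most $(en/d)^{2d}$ patterns on $2m$ points. By the relative deviation bound, $E$ has probability at most $\delta/m$ for every $\pi_{\mathsf D}$.

Let $b_t=\mathbb P_\nu(E\mid z_{1:t})$. For $t\ge m$, the distance $\rho$ is determined by $z_{1:t}$. So, simultaneously for all $f,g$,

$$P_t(f\ne g)=\mathbb E_\nu\big[P_{\pi_{\mathsf D}}(f\ne g)\mid z_{1:t}\big]\le2\rho(f,g)+\beta-1/m+b_t .$$

Markov's inequality gives $\operatorname{avg}_tb_t\le1/m$ with $\mathbb P_\nu$-probability at least $1-\delta$. On that event, $\bar\pi$ is regular.

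*Step 3: Relevant budgets.* Put $b=Nd/n$. Since $b\log(e/b)\le2\sqrt b\le3\varepsilon_N$,

$$N\alpha=\frac{N(d\log N+\log(1/\delta))}{n}+b\log(e/b)\le\varepsilon_N^2+3\varepsilon_N.$$

If $N\beta>1$, then $N\alpha\gtrsim1$ and $\varepsilon_N\gtrsim1$, so (3), (4) and (6) are trivial.

From now on assume $N\beta\le1$. Then $2N\le n/d$, which gives $\varepsilon_N^2\le N\alpha$. Therefore

$$\varepsilon_N^2\le N\beta\lesssim\varepsilon_N\le1.\tag{13}$$

*Step 4: The tests.* For each such $N$, put $\eta_j=2^{-j}/N$, and let $J\ge0$ be minimal with $\eta_J\le\beta$. Then $\eta_j\ge\beta/2$ for all $j\le J$.

Using only $z_{1:m}$, choose an $\eta_j$-cover $\mathcal F_j\subseteq\mathcal F$ with respect to $\rho$. List it, with repetitions if necessary, as $K_j=\lfloor e(d+1)(2e/\eta_j)^d\rfloor$ functions. Set

$$L_j=C_1(1+j)\big(d\log(2N)+\log(1/\delta)\big),\qquad\lambda_j=\min\Big\{\frac1{4N},\sqrt{\frac{2^jL_j}{Nm}}\Big\}.$$

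We use the following tests, indexed by positions in these lists:

- $(\pm\xi^f,\lambda_0,L_0)$ for $f\in\mathcal F_0$;
- $(\pm(\xi^f-\xi^g),\lambda_j,L_j)$ for $f\in\mathcal F_j$, $g\in\mathcal F_{j-1}$ and $1\le j\le J$;
- $(\xi^f,\frac1{3N},C_1m\beta)$ for $f\in\mathcal F_J$.

We have $\log K_j\lesssim d(\log(2N)+j)$. Also $\log K_J+\log(2N/\delta)\lesssim m\beta$, because $\eta_J\ge4d/m$ and $N\le m$. So for a large absolute constant $C_1$, the sum of $e^{-L}$ over the tests for budget $N$ is at most $\delta/(2N^2)$. The sum over all budgets is at most $\delta$.

Let $\mathcal B$ consist of the corpora for which $\bar\pi$ is not regular or some test has $G>L$. Let $\mathcal C(\mathcal D)$ be the set of regular models that pass every test. This set is defined by continuous linear inequalities in $\pi$, so it is closed and contains its mixtures. Step 2 and Lemma D.2 give properties 1 and 2 with bound $2\delta$.

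*Step 5: Chaining.* Fix $\mathcal D\notin\mathcal B$, $\pi\in\mathcal C(\mathcal D)$ and $f\in\mathcal F$. Choose $f_j\in\mathcal F_j$ with $\rho(f,f_j)\le\eta_j$. Regularity of $\bar\pi$ gives

$$P_{\bar\pi}(f_j\ne f_{j-1})\le6\eta_j+\beta\le8\eta_j.$$

Decompose

$$\xi_t^{f_J}=\xi_t^{f_0}+\sum_{j=1}^J\big(\xi_t^{f_j}-\xi_t^{f_{j-1}}\big).$$

By (8) and (9), the term at level $j\ge0$ has average second moment under $P_t$ at most $32N2^{-j}$. Applying (11) with both signs gives

$$|\operatorname{avg}_tP_\pi\xi_t^{f_J}|\lesssim\sum_{j=0}^J\Big(\sqrt{\frac{N2^{-j}L_j}{m}}+\frac{NL_j}{m}\Big)\lesssim\varepsilon_N+(1+J)^2\varepsilon_N^2\lesssim\varepsilon_N.\tag{14}$$

The last step uses $2^J\le2/(N\beta)\le2/\varepsilon_N^2$, so that $(1+J)^2\lesssim2^{J/2}\lesssim1/\varepsilon_N$.

By (7), (14) and concavity of $\mathrm{Pass}_N$ in the model,

$$\mathrm{Pass}_N(\pi;f_J)\le\mathrm{Pass}_N(\bar\pi;f_J)+C\varepsilon_N.$$

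The third kind of test, combined with (7), (8) and concavity, gives

$$\mathrm{Pass}_N(\pi;f_J)\le\operatorname{avg}_t\mathrm{Pass}_{2N}(\hat\pi_t;f_J)+6C_1N\beta\le\mathrm{Pass}_{2N}(\bar\pi;f_J)+6C_1N\beta .$$

Finally, $\pi$ and $\bar\pi$ are both regular, so each gives $\{f\ne f_J\}$ probability at most $3\beta$. Since $u_N$ is $N$-Lipschitz, replacing $f_J$ by $f$ changes their values of $\mathrm{Pass}_N$ and $\mathrm{Pass}_{2N}$ by at most $6N\beta$. With (13), this proves (3) and (4). Combining (10) with (14) proves (6). ∎

### D.2 Proofs of the Corollaries

**Proof of Corollary 4.1.** The maximizing policy is proportional to $\pi(y\mid x)K^{r(x,y)}$. With $q=\pi(r\mid x)$, its success probability at $x$ is

$$\frac{Kq}{1+(K-1)q}=\mathbb E\,u_N(q),$$

where $N$ is geometric on $\{1,2,\dots\}$ with mean $K$. Average (3) over this $N$ and use $\mathbb E\varepsilon_N\le(\mathbb E\varepsilon_N^2)^{1/2}$. Jensen's inequality for the size-biased law gives

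$$\mathbb E[N\log(2N)]\le K\log(2\,\mathbb EN^2/K)\le K\log(4K),$$

which completes the proof. ∎

**Proof of Corollary 4.2.** Put $\bar\pi'=\operatorname{avg}_t\pi'_t$. Apply Pinsker's inequality to $N$ independent responses, followed by Jensen's inequality over prompts. For every $r$,

$$\mathrm{Pass}_N(\bar\pi;r)-\mathrm{Pass}_N(\bar\pi';r)\le\sqrt{N\,\mathrm{KL}(\bar\pi\|\bar\pi')/2}.$$

Joint convexity gives $\mathbb E_\nu\mathrm{KL}(\bar\pi\|\bar\pi')\le\Delta$. Take expectations and apply Theorem 4.1. ∎

### D.3 Proofs of the Lower Bounds

We use the fact that $u_N'\ge N/e$ on $[0,1/N]$.

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1. For the lower bounds, take shattered triples $(x^{(i)},a_i,a_i')$, $i\in[k]$, and assume that $N=1$ or that their prompts are distinct. Put $\gamma=\frac14\min\{1,\sqrt{Nk/n}\}$.

Draw $\sigma\in\{\pm1\}^k$ uniformly. The data distribution picks $i$ uniformly and uses prompt $x^{(i)}$. It responds with $a_i$ with probability $p_i=(1+\gamma\sigma_i)/(2N)$, and with $a_i'$ otherwise. Choose $r\in\mathcal R$ that strictly prefers $a_i$ to $a_i'$ exactly when $\sigma_i=1$. Under either assumption,

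$$\mathrm{Pass}_N(\pi_{\mathsf D};r)=\frac1k\sum_iu_N\big(p_i\,r(x^{(i)},a_i)+(1-p_i)\,r(x^{(i)},a_i')\big).$$

The model is affine in $(p_i)$, so the same formula holds for $\bar\pi$ with $\bar p_i=\operatorname{avg}_t\mathbb E[p_i\mid z_{1:t}]$.

If $\sigma_i=-1$, the summand is nonincreasing in $p_i$ and $p_i\le\bar p_i$, so its contribution to the gap is nonnegative. If $\sigma_i=1$, its contribution is

$$u_N(p_i)-u_N(\bar p_i)\ge\frac\gamma e\operatorname{avg}_t\omega_{t,i},\qquad\omega_{t,i}=\mathbb P(\sigma_i=-1\mid z_{1:t}).$$

Now $\mathbb E[\mathbb 1\{\sigma_i=1\}\omega_{t,i}]=\mathbb E[\omega_{t,i}(1-\omega_{t,i})]$, which is at least half the Bayes error for guessing $\sigma_i$.

Reveal all $n$ samples, their indices, and the other signs. The two hypotheses for $\sigma_i$ then have KL divergence at most $8\gamma^2n/(kN)\le1/2$, by the $\chi^2$ bound for Bernoulli laws. Pinsker's inequality makes the Bayes error at least $1/4$. Hence $\mathbb E_\nu\mathrm{Gap}_N(\bar\pi)\ge\gamma/(8e)$.

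For the first assertion, take $N=1$ and $k=\min\{\dim(\mathcal R),n\}$. ∎

**Proof of Proposition 4.1(a).** Let $\mu$ be uniform on $[d]$, let $\mathcal Y=[N]\times\{\pm1\}$, and let $\mathcal R$ consist of all tasks $\mathbb 1\{y=g(x)\}$. One triple per prompt can be shattered, and two triples with the same prompt cannot. So $\dim(\mathcal R)=d$.

Put $k=n/(dN)$ and $\gamma=\min\{1/2,\,c\sqrt{\log(2N)/k}\}$. With independent uniform signs $\sigma_{x,j}$, set

$$\pi_{\mathsf D}((j,s)\mid x)=\frac{1+\gamma s\sigma_{x,j}}{2N}.$$

Given the corpus, the signs remain independent. Their log-odds are $\Lambda_{x,j}=S_{x,j}\log\frac{1+\gamma}{1-\gamma}$, where $S_{x,j}$ is the sum of the observed signs in cell $(x,j)$. For a small absolute constant $c$,

$$\mathbb E|\Lambda_{x,j}|\le3\gamma(\gamma k+\sqrt k)\le\tfrac18\log(2N).$$

Call a cell *ambiguous* if $|\Lambda_{x,j}|\le\log(2N)$. Both of its signs then have posterior probability at least $1/(2N+1)$.

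Fix $x$. By Markov's inequality, applied twice, with probability at least $1/2$ at least $3N/4$ of its cells are ambiguous. Condition on such a corpus and on $\hat\pi$.

Put $\tau=\gamma/(4N)$. Call $x$ *deficient* if $\pi_{\mathsf D}(y\mid x)-\hat\pi(y\mid x)\ge\tau$ for some $y$. Let $Q_j$ be the mass that $\hat\pi(\cdot\mid x)$ gives cell $j$. If some $Q_j\le1/N-2\tau$, then $x$ is deficient.

Otherwise the numbers $Q_j-(1/N-2\tau)$ are positive with average $2\tau$. So at least $N/2$ cells have $Q_j\le1/N+2\tau$, and at least $N/4$ of these are ambiguous. Each such cell contains a response of model probability at most $1/(2N)+\tau$. Independently across cells, with probability at least $1/(2N+1)$, that response has data probability $1/(2N)+2\tau$. Thus $x$ is deficient with conditional probability at least $1-e^{-1/12}$.

Choose $g(x)$ to maximize $\pi_{\mathsf D}(y\mid x)-\hat\pi(y\mid x)$. Every prompt then contributes nonnegatively to the gap, and each deficient prompt contributes at least $N\tau/e$. Averaging over prompts gives $\mathbb E_\nu\mathrm{Gap}_N(\hat\pi)\gtrsim\gamma$. ∎

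**Proof of Proposition 4.1(b).** Give each prompt in $[d]$ mass $\kappa=\min\{1/d,N/(2n)\}$, and put the remaining mass on a dummy prompt. Let $\mathcal Y=\{\perp\}\cup[16N]$. Let $\mathcal R$ consist of the graphs of partial functions $[d]\to[16N]$. As above, $\dim(\mathcal R)=d$.

Draw a uniformly random total function $g$. At prompt $i\in[d]$, the data responds with $g(i)$ with probability $1/N$. All other responses are $\perp$.

The set $U$ of prompts whose value $g(i)$ is never observed has $\mathbb E|U|\ge d/2$. Given the corpus, these values are uniform. On the task given by the restriction $g|_U$, the expected difference is therefore at least

$$\kappa\,\mathbb E|U|\cdot(1-1/e-1/8)\ge\kappa d/4.\qquad∎$$

## E Proofs from Section 5

**Proof of Theorem 5.1.** By the definitions,

$$P_{\pi_{\mathsf D}}\xi_t^r=\mathrm{Err}_N(\hat\pi_t;r)+\mathrm{Pass}_N(\pi_{\mathsf D};r)-\mathrm{Pass}_N(\hat\pi_t;r).$$

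Part (b) is therefore (6) with $\pi=\pi_{\mathsf D}$.

For (a), apply Theorem 4.1′ at confidence $\delta/n$. The event $E=\{\mathcal D\in\mathcal B\text{ or }\pi_{\mathsf D}\notin\mathcal C(\mathcal D)\}$ has probability at most $\delta/n$. By Doob's maximal inequality, with probability at least $1-\delta$,

$$\mathbb P_\nu(E\mid z_{1:T})\le1/n\qquad\text{for all }T\ge n.$$

Since $n\ge2$, this forces $\mathcal D\notin\mathcal B$. It also shows that every posterior $\nu_T$ gives $\mathcal C(\mathcal D)$ mass at least $1-1/n$.

Any mixture $\pi$ of later checkpoints can thus be written as $(1-b)\pi'+b\pi''$, with $b\le1/n$ and $\pi'\in\mathcal C(\mathcal D)$. Hence

$$\mathrm{Pass}_N(\pi;r)\le\mathrm{Pass}_N(\pi';r)+N/n.$$

Now apply (3) to $\pi'$. The term $N/n$ is absorbed when $N\le n$, and the claim is trivial otherwise. ∎

## F Proofs from Section 6

**Proof of Proposition 6.1.** Let $\mathbb F$ be a finite field of even order at least $5n^2$, and let $A\subset\mathbb F$ contain half of its elements. Take $\mu$ uniform on $\mathbb F$ and $\mathcal Y=\mathbb F^n$.

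The prior treats the response coordinates independently. With probability $1/2$, coordinate $k$ is fresh uniform noise in every sample. Otherwise it equals $g_k(x)$, for a uniformly random polynomial $g_k$ of degree less than $k$.

Let $r_k$ accept a response when its $k$-th coordinate lies in $A$. The family $\{r_1,\dots,r_n\}$ has dimension at most $\log_2n$, so Theorem 4.1 gives the bound for $\bar\pi$.

Fix $t$. With probability at least $0.45$, coordinate $t$ is noise and the first $t$ prompts are distinct. Condition on this event.

The $t$ observed values of that coordinate are uniform under either hypothesis. So the posterior puts mass $1/2$ on noise and mass $1/2$ on the interpolating polynomial $\hat g$. Thus

$$\hat\pi_t(r_t\mid x)=\tfrac14+\tfrac12\mathbb 1\{\hat g(x)\in A\}.$$

Each $\hat g(x)$ is uniform, so the conditional mean of $\mathrm{Pass}_2(\hat\pi_t;r_t)$ is $\frac12(\frac7{16}+\frac{15}{16})=\frac{11}{16}$. The data achieves $\frac{12}{16}$. Since the gap is always nonnegative, its expectation is at least $0.45/16>1/40$.

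On the same event, maximum likelihood selects $\hat g$, whose expected Pass@2 is $1/2$. This gives the last claim. ∎

**Proof of Theorem 6.1.** The space of models is compact and metrizable. So is the convex set $\mathcal K$ of priors, in the weak topology. For $a\in\mathcal K$, put

$$\nu^a=\tfrac12\nu_0+\tfrac14\nu_{\rm unif}+\tfrac14a,$$

where $\nu_{\rm unif}$ is the point mass on the uniform model. The normalizers in (1) are bounded away from zero. Hence, for each corpus, the model $\bar\pi$ trained with $\nu^a$ is continuous in $a$.

Let $F(a,\pi)$ be the $\mathbb P_\pi$-probability that this model violates at least one of the claimed inequalities when $\pi_{\mathsf D}=\pi$. For each corpus, violation is an open condition on $(a,\pi)$. There are finitely many corpora, so $F$ is lower semicontinuous.

Define $\Phi(a,b)=\int F(a,\pi)\,b(d\pi)$. It is affine in $b$, and lower semicontinuous in $a$ by Fatou's lemma. Since $a\le4\nu^a$, Theorem 4.1 gives

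$$\Phi(a,a)\le4\int F(a,\pi)\,\nu^a(d\pi)\le4\sum_{k\ge1}\frac{\delta}{8k^2}\le\delta .$$

The minimax inequality yields an $a$ with $\Phi(a,b)\le\delta$ for all $b$. Take $\nu=\nu^a$, and let $b$ be the point mass on any $\pi_{\mathsf D}$. ∎
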